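\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Tracking Theorem\\ for the Dynamic ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the dynamic alternating direction method of multipliers (ADMM), which takes one step each time the objective changes. Cao and Liu proved that its iterates approach the moving optimum linearly, up to an error governed by the drift of the problem. We give a short, self-contained proof of their theorem. The idea is to estimate a single vector, the sum of the scaled primal error and the dual error, from both sides. Convexity of the first cost gives the upper bound, and a scalar inequality for the eigenvalues of an averaged Hessian of the second cost gives the lower bound. The assumptions, the norm and the drift are the original ones, and the contraction constant improves. The bounds on the individual variables and on the steady state error follow in a few lines. Finally, two quadratic examples show that the new constant is optimal among those that do not depend on the first constraint matrix.
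\end{abstract}

\section{Introduction}

When several subsystems draw on one resource, such as electric power or radio spectrum, each has a private cost, and a further cost is charged on their total use. Minimizing the sum is the sharing problem, a standard application of the ADMM \cite{boyd}. Demands and prices, however, may change as fast as the solver iterates. It is then natural to perform one ADMM step per time slot and to ask how far the iterates lag behind the optimum. Cao and Liu \cite[Theorem 1]{cao} answered this question for a general two-block problem: in a weighted norm, the new error is at most a fixed fraction of the sum of the old error and the drift. Our aim is a simpler proof of this theorem.

For fixed costs, linear convergence of the ADMM has been approached in several ways. Deng and Yin \cite{deng} estimate the decrease of a weighted primal-dual distance directly. Another line of work regards the ADMM as Douglas--Rachford splitting on the dual problem \cite{lions,eckstein}, for which Giselsson and Boyd \cite{giselsson} obtain tight rates through conjugate functions and reflected proximal maps. A third line finds convergence certificates by semidefinite programming \cite{nishihara,zamani}.

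For changing costs, Ling and Ribeiro \cite{ling} analyze consensus problems by combining a one-step contraction with a bound on the motion of the optimum. Later works treat time-varying operator splittings \cite{simonetto,bastianello} and a perturbed proximal ADMM \cite{zhang}. The splitting approach is short once its operator theory is in place. However, it measures a different error, and its static contraction factor is not valid in the theorem considered here (Remark~\ref{rem:dr}). The closest argument to ours therefore remains that of \cite{cao}, which follows \cite{deng,ling}. It blends strong convexity and cocoercivity with an auxiliary weight, adds a monotonicity inequality, and rearranges the result using two three-point identities. Its one-step estimate takes twenty displays, with cocoercivity quoted.

The contributions of the present paper are the following.
\begin{itemize}
\item We prove the one-step estimate (Proposition~\ref{prop:step}) by bounding one vector from above and from below. Each bound involves only one of the two costs. Cocoercivity, the auxiliary weight and the three-point identities drop out, and no operator theory replaces them.
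\item We deduce all three theorems of \cite{cao}, with constants at least as good (Theorems~\ref{thm:main}--\ref{thm:steady}).
\item We show that the constant in Theorem~\ref{thm:main} cannot be enlarged without using information about the first constraint matrix.
\end{itemize}

Section II recalls the problem and the algorithm. Section III contains the proofs, Section IV gives the worst-case examples, and Section V concludes.

\section{Problem Statement and Algorithm}

This section fixes the setting, which is that of \cite{cao}. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

\subsection{The Problem}

At time $k=1,2,\dots$, the problem to be solved is
\begin{equation}\label{problem}
\text{Minimize}_{x\in\R^N,\,z\in\R^M}~~f_k(x)+g_k(z)\qquad\text{s.t.}~~Ax+Bz=c,
\end{equation}
where $f_k$ and $g_k$ are differentiable, $A\in\R^{M\times N}$, $B\in\R^{M\times M}$ and $c\in\R^M$. Dynamic sharing corresponds to a separable $f_k$ with $A=[I,\dots,I]$, $B=-I$ and $c=0$.

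\subsection{The Dynamic ADMM}

Given a penalty parameter $\rho>0$, Algorithm 1 applies one ADMM step to each instance of \eqref{problem}.

\begin{algorithm}[!htbp]
\caption{The dynamic ADMM of \cite{cao}}
\begin{algorithmic}[1]
\STATE Set $z_0=\lambda_0=0$.
\STATE For $k=1,2,\dots$, compute
\begin{align}
x_k&=\arg\min_x~f_k(x)+\lambda_{k-1}^\T Ax+\tfrac{\rho}{2}\|Ax+Bz_{k-1}-c\|^2,\label{xup}\\
z_k&=\arg\min_z~g_k(z)+\lambda_{k-1}^\T Bz+\tfrac{\rho}{2}\|Ax_k+Bz-c\|^2,\label{zup}\\
\lambda_k&=\lambda_{k-1}+\rho(Ax_k+Bz_k-c).\label{lup}
\end{align}
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We first list the assumptions and prove a mean value lemma. We then establish the one-step estimate and the tracking theorem, and end with their consequences.

\subsection{Assumptions}

The four assumptions below are those of \cite{cao}. The positive constants $m,\widetilde m,L$ are the same for all $k$.

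\begin{assump}
$(\nabla g_k(z)-\nabla g_k(z'))^\T(z-z')\ge m\|z-z'\|^2$ for all $z,z'$.
\end{assump}
\begin{assump}
$(\nabla f_k(x)-\nabla f_k(x'))^\T(x-x')\ge\widetilde m\|x-x'\|^2$ for all $x,x'$.
\end{assump}
\begin{assump}
$\|\nabla g_k(z)-\nabla g_k(z')\|\le L\|z-z'\|$ for all $z,z'$.
\end{assump}
\begin{assump}
The matrix $B$ has an inverse.
\end{assump}

Under these assumptions the updates are well defined. Moreover, \eqref{problem} has a unique solution $(x_k^*,z_k^*)$ and a unique multiplier $\lambda_k^*$, characterized by
\begin{equation}\label{kkt}
\nabla f_k(x_k^*)=-A^\T\lambda_k^*,\qquad \nabla g_k(z_k^*)=-B^\T\lambda_k^*,\qquad Ax_k^*+Bz_k^*=c.
\end{equation}
We use Assumptions 1 and 3 through the averaged Hessian, a classical device from the analysis of gradient descent \cite{polyak}.

\begin{lem}\label{lem:mean}
For any $k$ and any $z,z'$, there is a symmetric matrix $H$ such that $mI\preceq H\preceq LI$ and $\nabla g_k(z)-\nabla g_k(z')=H(z-z')$.
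\end{lem}
\begin{proof}
If $g_k$ is $C^2$, its Hessian lies between $mI$ and $LI$, and we take $H=\int_0^1\nabla^2g_k(z'+r(z-z'))\,dr$. In general, convolve $g_k$ with a $C^\infty$ probability density supported in the ball of radius $1/j$ about $0$. This average of translates of $g_k$ is $C^\infty$ and still satisfies Assumptions 1 and 3, so it has such a matrix $H_j$. Its gradient is within $L/j$ of $\nabla g_k$. Hence any limit point of the bounded sequence $(H_j)$ serves as $H$.
\end{proof}

\subsection{The Tracking Bounds}

As in \cite{cao}, let $\alpha=\|B^{-1}\|^{-2}$ be the least eigenvalue of $BB^\T$, put $u_k=(z_k,\lambda_k)$ and $u_k^*=(z_k^*,\lambda_k^*)$, and measure errors by
\[
\|(z,\lambda)\|_C^2=\frac{\rho}{2}\|Bz\|^2+\frac{1}{2\rho}\|\lambda\|^2,\qquad e_k=\|u_k-u_k^*\|_C.
\]
Our contraction constant is
\begin{equation}\label{delta}
\delta_*=\min_{s_-\le s\le s_+}\frac{2s}{1+s^2},\qquad\text{where}\quad s_-=\frac{m}{\rho\|B\|^2},\quad s_+=\frac{L}{\rho\alpha}.
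\end{equation}
The constant in \cite{cao} is $\delta=\min\{2ts_-,\,2(1-t)/s_+\}$, with $t\in(0,1)$ arbitrary. For $s\in[s_-,s_+]$ we have $\delta(s^{-1}+s)\le 2t+2(1-t)=2$, so $\delta\le\delta_*$. Every bound below therefore also holds with $\delta$ in place of $\delta_*$.

\begin{prop}\label{prop:step}
For all $k\ge1$,
\[
\|u_k-u_k^*\|_C\le\frac{1}{\sqrt{1+\delta_*}}\|u_{k-1}-u_k^*\|_C.
\]
\end{prop}
\begin{proof}
Put $p=\rho A(x_k-x_k^*)$, and write the errors after and before the step as
\[
a=\rho B(z_k^*-z_k),\quad b=\lambda_k-\lambda_k^*,\qquad a'=\rho B(z_k^*-z_{k-1}),\quad b'=\lambda_{k-1}-\lambda_k^*.
\]
The claim is that $(1+\delta_*)(\|a\|^2+\|b\|^2)\le\|a'\|^2+\|b'\|^2$. Subtracting \eqref{kkt} from \eqref{lup} and from the first-order conditions of \eqref{xup} and \eqref{zup} gives
\begin{align}
a+b&=p+b',\label{e1}\\
\nabla f_k(x_k)-\nabla f_k(x_k^*)&=A^\T(a'-b'-p),\label{e2}\\
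\nabla g_k(z_k)-\nabla g_k(z_k^*)&=-B^\T b.\label{e3}
\end{align}
We show that $\|a+b\|^2$ lies between the two sides of the claim.

\emph{Upper bound.} Multiply \eqref{e2} by $\rho(x_k-x_k^*)^\T$. Since $f_k$ is convex, we get $p^\T b'\le p^\T a'-\|p\|^2$. By \eqref{e1},
\begin{equation}\label{upper}
\|a+b\|^2=\|p+b'\|^2\le 2p^\T a'-\|p\|^2+\|b'\|^2\le\|a'\|^2+\|b'\|^2.
\end{equation}

\emph{Lower bound.} By \eqref{e3} and Lemma~\ref{lem:mean}, $b=Sa$ with $S=\rho^{-1}B^{-\T}HB^{-1}$. This matrix is symmetric, and its eigenvalues lie in $[s_-,s_+]$ because $\|v\|^2/\|B\|^2\le\|B^{-1}v\|^2\le\|v\|^2/\alpha$. So \eqref{delta} gives $2S\succeq\delta_*(I+S^2)$, and
\begin{equation}\label{lower}
\|a+b\|^2=\|a\|^2+\|b\|^2+2a^\T Sa\ge(1+\delta_*)(\|a\|^2+\|b\|^2).
\end{equation}
Together, \eqref{upper} and \eqref{lower} prove the claim.
\end{proof}

\begin{rem}
Several ingredients have precedents. The vector $a+b$ is the error in the Douglas--Rachford variable $\lambda-\rho Bz$ \cite{lions,eckstein}. Inequality \eqref{lower} is equivalent to the contraction bound for reflected proximal maps in \cite[Theorem 1]{giselsson}, derived there from conjugacy and cocoercivity. Eigenvalue bounds for such maps also appear in \cite{erseghe}. The square $\|p-a'\|^2$ dropped in \eqref{upper} is the one dropped in \cite{cao}. The saving comes from using $\|a+b\|^2$ as the intermediate quantity. Since \eqref{upper} holds for arbitrary $a'$ and $b'$, it does not matter that $u_{k-1}$ was computed from other costs.
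\end{rem}

The main theorem now follows from the triangle inequality, as in \cite{ling,cao}.

\begin{thm}\label{thm:main}
For $k\ge2$, let the drift be
\[
d_k=\sqrt{\frac{\rho}{2}}\,\|B\|\,\|z_{k-1}^*-z_k^*\|+\frac{1}{\sqrt{2\rho\alpha}}\|\nabla g_{k-1}(z_{k-1}^*)-\nabla g_k(z_k^*)\|.
\]
Then
\begin{equation}\label{main}
\|u_k-u_k^*\|_C\le\frac{1}{\sqrt{1+\delta_*}}\left(\|u_{k-1}-u_{k-1}^*\|_C+d_k\right).
\end{equation}
\end{thm}
\begin{proof}
By \eqref{kkt}, $\lambda_j^*=-B^{-\T}\nabla g_j(z_j^*)$ for every $j$. As $\|B^{-\T}\|=1/\sqrt\alpha$,
\begin{equation}\label{triangle}
\|u_{k-1}-u_k^*\|_C\le e_{k-1}+\sqrt{\frac{\rho}{2}}\|B(z_{k-1}^*-z_k^*)\|+\frac{\|\lambda_{k-1}^*-\lambda_k^*\|}{\sqrt{2\rho}}\le e_{k-1}+d_k.
\end{equation}
Now apply Proposition~\ref{prop:step}.
\end{proof}

\begin{rem}
This completes the proof of \cite[Theorem 1]{cao}. To compare the constants, let $K=s_+/s_-$, which is independent of $\rho$. The best penalty for \eqref{delta} is $\rho=\sqrt{mL/\alpha}/\|B\|$, and it gives $\delta_*=2\sqrt K/(1+K)$. The largest value of $\delta$ over $t$ and $\rho$ is $1/\sqrt K$. The ratio of the two tends to $2$ as $K$ grows.
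\end{rem}

The same error vectors control the three variables separately.

\begin{thm}\label{thm:vars}
For all $k\ge1$,
\[
\|z_k-z_k^*\|\le\sqrt{\frac{2}{\alpha\rho}}\,e_k,\qquad\|\lambda_k-\lambda_k^*\|\le\sqrt{2\rho}\,e_k,
\]
and for all $k\ge2$,
\begin{equation}\label{xbound}
\|x_k-x_k^*\|\le\frac{\sqrt{2\rho}\,\|A\|}{\widetilde m}\left(\sqrt2\,e_k+e_{k-1}+d_k\right).
\end{equation}
\end{thm}
\begin{proof}
The first two bounds follow from the definition of $e_k$ and $\|Bz\|\ge\sqrt\alpha\|z\|$. Assumption 2, the Cauchy--Schwarz inequality, \eqref{e1} and \eqref{e2} give
\[
\widetilde m\|x_k-x_k^*\|\le\|\nabla f_k(x_k)-\nabla f_k(x_k^*)\|\le\|A\|\left(\|a+b\|+\|a'\|\right).
\]
Here $\|a+b\|^2\le2(\|a\|^2+\|b\|^2)=4\rho e_k^2$, and $\|a'\|\le\sqrt{2\rho}\,(e_{k-1}+d_k)$ by \eqref{triangle}.
\end{proof}

A bounded drift leads to a bounded steady state error.

\begin{thm}\label{thm:steady}
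Suppose that $d_k\le d$ for all $k\ge2$, and let $R=d/(\sqrt{1+\delta_*}-1)$. Then
\begin{gather}
\limsup_{k\to\infty}e_k\le R,\qquad
\limsup_{k\to\infty}\|x_k-x_k^*\|\le\frac{\sqrt{2\rho}\,\|A\|}{\widetilde m}\left((1+\sqrt2)R+d\right),\label{xsteady}\\
\limsup_{k\to\infty}\|z_k-z_k^*\|\le\sqrt{\frac{2}{\alpha\rho}}\,R,\qquad
\limsup_{k\to\infty}\|\lambda_k-\lambda_k^*\|\le\sqrt{2\rho}\,R.\nonumber
\end{gather}
\end{thm}
\begin{proof}
Let $q=(1+\delta_*)^{-1/2}<1$. Iterating \eqref{main} gives $e_k\le q^{k-1}e_1+d\sum_{j\ge1}q^j=q^{k-1}e_1+R$. This proves the first bound, and Theorem~\ref{thm:vars} gives the others.
\end{proof}

\begin{rem}
Let $\chi=\|B\|/\sqrt\alpha\ge1$. In \cite[Theorem 2]{cao}, the coefficients $\sqrt2$ and $1$ of $e_k$ and $e_{k-1}$ in \eqref{xbound} are replaced by $1+\chi$ and $\chi$. In \cite[Theorem 3]{cao}, $1+\sqrt2$ in \eqref{xsteady} is replaced by $1+2\chi$, and $\delta_*$ by $\delta$. Both results thus follow from the theorems above.
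\end{rem}

\section{Worst-Case Examples}

This section is not needed for the proofs. Fix $m\le L$, $\widetilde m$, $\rho$ and $B$. We give two examples which show that no constant larger than $\delta_*$ makes \eqref{main} true for all $A$ and all admissible costs.

\subsection{Problem Formulation}

Let $N=M$, $c=0$, $A=\tau I$ with $\tau>0$, and $h\in\{m,L\}$. Take $f_1(x)=\frac{\widetilde m}{2}\|x\|^2$ and $g_1(z)=\frac h2\|z\|^2$, so that $u_1=u_1^*=0$ and $e_1=0$. Given vectors $a'$ and $b'$, set
\begin{gather*}
x_2^*=-\frac{a'}{\rho\tau},\qquad z_2^*=\frac{B^{-1}a'}{\rho},\qquad\lambda_2^*=-b',\\
f_2(x)=\frac{\widetilde m}{2}\|x-x_2^*\|^2+(b')^\T Ax,\qquad g_2(z)=\frac h2\|z-z_2^*\|^2+(b')^\T Bz.
\end{gather*}
Then \eqref{kkt} holds at $k=2$, and $a',b'$ have the same meaning as in the proof of Proposition~\ref{prop:step}. Solving \eqref{e1}--\eqref{e3} gives
\[
a+b=\theta a'+(1-\theta)b',\quad b=Sa,\qquad\text{where}\quad\theta=\frac{\rho\tau^2}{\widetilde m+\rho\tau^2},\quad S=\frac h\rho(BB^\T)^{-1}.
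\]
If $a+b$ is an eigenvector of $S$ with eigenvalue $s$, then $a=(a+b)/(1+s)$ and $b=sa$. Consequently,
\begin{equation}\label{ratio}
\frac{e_2}{e_1+d_2}=\left(1+\frac{2s}{1+s^2}\right)^{-1/2}\frac{\|\theta a'+(1-\theta)b'\|}{\|B\|\,\|B^{-1}a'\|+\|B^\T b'\|/\sqrt\alpha}.
\end{equation}

\subsection{Two Choices of the Drift}

\subsubsection{A moving multiplier}
Let $h=L$ and $a'=0$, and let $b'$ be a unit eigenvector of $BB^\T$ with eigenvalue $\alpha$. Then $s=s_+$. The last fraction in \eqref{ratio} equals $1-\theta$, which tends to $1$ as $\tau\to0$.

\subsubsection{A moving primal solution}
Let $h=m$ and $b'=0$, and let $a'$ be a unit eigenvector of $BB^\T$ with eigenvalue $\|B\|^2$. Then $s=s_-$. The last fraction in \eqref{ratio} equals $\theta$, which tends to $1$ as $\tau\to\infty$.

Since $s+s^{-1}$ is convex, the minimum in \eqref{delta} is attained at $s_-$ or at $s_+$. In one of the two examples, therefore, $e_2/(e_1+d_2)$ tends to $(1+\delta_*)^{-1/2}$, as required.

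\begin{rem}\label{rem:dr}
With $\kappa=\max\{s_+,1/s_-\}$, the factor in \eqref{main} equals $\sqrt{1+\kappa^2}/(1+\kappa)$. For fixed costs, the Douglas--Rachford variable contracts with the smaller factor $\kappa/(1+\kappa)$ \cite[Corollary 2 and Remark 3]{giselsson}. The examples show that this smaller factor cannot be used in \eqref{main}. They concern a single step, and we do not claim that the bounds of Theorem~\ref{thm:steady} are optimal.
\end{rem}

\section{Conclusion}

We have reduced the tracking theorem of Cao and Liu to two estimates of one vector and the triangle inequality. Convexity of $f_k$ keeps the sum of the new scaled errors no larger than the old error, and the curvature of $g_k$ forces the two summands to make an acute angle. This argument recovers all the convergence bounds of \cite{cao} and gives the best one-step constant that is independent of $A$.

\begin{thebibliography}{99}
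\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol. 3, no. 1, pp. 1--122, 2011.
\bibitem{cao} X. Cao and K. J. R. Liu, ``Dynamic sharing through the ADMM,'' arXiv:1702.03874, 2017.
\bibitem{deng} W. Deng and W. Yin, ``On the global and linear convergence of the generalized alternating direction method of multipliers,'' \emph{J. Sci. Comput.}, vol. 66, no. 3, pp. 889--916, 2016.
\bibitem{lions} P.-L. Lions and B. Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol. 16, no. 6, pp. 964--979, 1979.
\bibitem{eckstein} J. Eckstein and D. P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol. 55, pp. 293--318, 1992.
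\bibitem{giselsson} P. Giselsson and S. Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 2, pp. 532--544, 2017. Numbering as in arXiv:1410.8479.
\bibitem{nishihara} R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan, ``A general analysis of the convergence of ADMM,'' in \emph{Proc. ICML}, 2015.
\bibitem{zamani} M. Zamani, H. Abbaszadehpeivasti, and E. de Klerk, ``The exact worst-case convergence rate of the alternating direction method of multipliers,'' arXiv:2206.09865, 2022.
\bibitem{ling} Q. Ling and A. Ribeiro, ``Decentralized dynamic optimization through the alternating direction method of multipliers,'' \emph{IEEE Trans. Signal Process.}, vol. 62, no. 5, pp. 1185--1197, 2014.
\bibitem{simonetto} A. Simonetto, ``Time-varying convex optimization via time-varying averaged operators,'' arXiv:1704.07338, 2017.
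\bibitem{bastianello} N. Bastianello, A. Simonetto, and R. Carli, ``Prediction-correction splittings for nonsmooth time-varying optimization,'' arXiv:1903.00298, 2019.
\bibitem{zhang} Y. Zhang, E. Dall'Anese, and M. Hong, ``Online proximal-ADMM for time-varying constrained convex optimization,'' arXiv:2005.03267, 2020.
\bibitem{polyak} B. T. Polyak, \emph{Introduction to Optimization}. New York: Optimization Software, 1987.
\bibitem{erseghe} T. Erseghe, ``New results on the local linear convergence of ADMM: A joint approach,'' arXiv:1907.03823, 2019.
\end{thebibliography}
\end{document}
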